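# Minimal totally dual integral defining systems for the matching polyhedra of Edmonds and Johnson

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Edmonds–Johnson polyhedron is the convex hull of the integral solutions of $l\le x\le u$, $l'\le Mx\le u'$, where $M$ is integral and the absolute values in each column of $M$ sum to at most 2. For every nonempty face of such a polyhedron, a totally dual integral defining system is given that is smallest among those with integral left-hand sides. Its inequalities are described by matching conditions on the graphs of a tight cut decomposition. When the bounds are finite, they can be recognized in polynomial time.

## 1. Introduction

A rational linear system is *totally dual integral* (TDI) if every integral objective function with a finite maximum has an integral optimal dual solution. Such a system expresses a min-max theorem, and the theorem grows stronger as the system gets smaller.

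Cunningham and Marsh [4] found the minimal TDI system for matchings. Cook [2] and Pulleyblank [13] found it for $b$-matchings. The closest later work is that of Cook and Pulleyblank [3], who found it for simple and capacitated $b$-matchings. These polytopes have full dimension, and their degree constraints are upper bounds only.

Edmonds and Johnson [6] extended matching theory to the integral solutions of

$$l\le x\le u,\qquad l'\le Mx\le u', \tag{1.1}$$

where $M$ is integral, each column of $M$ has $\ell_1$-norm at most 2, and the bounds are integral or infinite. The convex hull of these solutions will be called an *Edmonds–Johnson polyhedron*. Besides capacitated $b$-matchings, the class covers perfect matchings, $b$-factors, $b$-edge covers, subgraphs with lower and upper degree bounds, and bidirected flows. Redundant TDI systems for it are known [15, Chapters 35 and 36], as are the facets of the perfect matching polytope [7].

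This paper gives a smallest TDI system with integral left-hand sides for every nonempty face of every Edmonds–Johnson polyhedron (Theorem 6). There is no assumption on the dimension. The main step is the case of perfect $b$-matchings in a graph with no unused edges and no nontrivial tight cuts (Theorems 4 and 5). Minimal TDI systems are also known for triangle-free 2-matchings [3] and odd joins [16]. Those results concern other polyhedra and are not contained in the present one.

Several tools are borrowed. Splitting an inequality along a Tutte set or at a cutnode is the method of [2], where it is credited to Seymour and Pulleyblank. Tight cut decomposition, and the uncrossing of dual solutions to study tight cuts, come from Edmonds, Lovász and Pulleyblank [7]. The reduction of (1.1) to perfect $b$-matchings is standard [1], [15].

## 2. TDI systems and essential slacks

Let $P$ be a nonempty integer polyhedron. A *slack* of $P$ is a nonnegative function on $P$ of the form $\beta-cx$, with $c$ and $\beta$ integral. Slacks are always compared as functions on $P$. A slack is *essential* if it is nonzero, vanishes somewhere on $P$, and is not the sum of two nonzero slacks.

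Let $a_1,\dots,a_k$ be a basis of the lattice of integral vectors $a$ for which $ax$ is constant on $P$. Put $a_0=-(a_1+\dots+a_k)$, and let $x^0\in P$ be integral. The affine hull of $P$ is defined by

$$a_ix\le a_ix^0\qquad(i=0,\dots,k), \tag{2.1}$$

where the system is taken to be empty if $k=0$.

The following is the form that Schrijver's uniqueness theorem [14] takes in arbitrary dimension.

**Theorem 1.** *System (2.1), together with one integral inequality for each essential slack, is a TDI defining system for $P$. Every TDI defining system with integral left-hand sides has an inequality for each essential slack, and at least as many further inequalities as (2.1).*

*Proof.* Fix finitely many integral points of $P$ that span its affine hull. The values of a nonzero slack at these points have a positive integer sum. By induction on this sum, every slack that vanishes somewhere is a sum of essential slacks. So if $c$ is integral and has maximum $\beta$ on $P$, then $cx\le\beta$ is a nonnegative integral combination of the stated inequalities.

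Now take any TDI defining system with integral left-hand sides; one exists by [9]. An integral optimal dual solution uses only rows that are tight on a face, and these have integral right-hand sides. Each essential slack is therefore a sum of slacks of rows, and so is the slack of a row. In particular, there are finitely many essential slacks. An objective that is constant on $P$ uses only rows that are tight on all of $P$. These rows positively span a $k$-dimensional space, so there are at least $k+1$ of them if $k>0$. □

A system as in the first sentence of Theorem 1 will be called *minimal*.

## 3. Perfect $b$-matchings

Graphs may have parallel edges but have no loops. Let $G$ have node set $V$ and positive integers $b_v$ $(v\in V)$. As in [2], $\delta(S)$ and $\gamma(S)$ are the sets of edges with one and two ends in $S$, and $VH$, $EH$ are the node and edge sets of a subgraph $H$. Also $x(A,B)$ is the sum of $x$ over the edges between $A$ and $B$.

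A set $S$ is *odd* or *even* according to the parity $\varepsilon(S)\in\{0,1\}$ of $b(S)$. A *unit node* is a node $v$ with $b_v=1$. To *shrink* a set is to replace it by one unit node, deleting the edges inside it. The vector $b-v$ is obtained from $b$ by subtracting 1 at $v$.

A *perfect $b$-matching* is a nonnegative integral vector $x$ satisfying the degree equations $x(\delta(v))=b_v$. It *uses* edge $j$ if $x_j>0$. Let $Q=Q(G,b)$ be the convex hull of the perfect $b$-matchings, assumed nonempty. For a subgraph $H$ and a node set $S$, define the slacks

$$f_H=\lfloor b(VH)/2\rfloor-x(EH),\qquad f_S=f_{G[S]}.$$

On $Q$ one has $f_{G-j}=x_j$ and $2f_S=x(\delta(S))-\varepsilon(S)=2f_{V-S}$.

**Theorem 2** (see [12] and [2, Theorem 6]). *The inequalities $x\ge0$, $x(\delta(v))\le b_v$ $(v\in V)$ and $x(\gamma(S))\le\lfloor b(S)/2\rfloor$ $(S\subseteq V)$ form a TDI defining system for the convex hull of the $b$-matchings.*

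Adding a large constant to every objective coefficient forces the optimum onto the face $Q$. Hence

(3.1) *every slack of $Q$ that vanishes somewhere is a sum of terms $x_j$ and $f_S$.*

For $X\subseteq VH$, let $I$ be the set of isolated nodes of $H-X$, and let $\mathcal K$ be the set of its other components. Put

$$\operatorname{def}_H(X)=b(I)+|\{K\in\mathcal K: K\text{ is odd}\}|-b(X).$$

This number has the parity of $b(VH)$. Call $X$ a *barrier* of $H$ if $\operatorname{def}_H(X)\ge0$. The empty set is always a barrier.

**Theorem 3** (Tutte; see [15, Chapter 31]). *For nonnegative integral $b$, the graph $H$ has a perfect $b$-matching if and only if $\operatorname{def}_H(X)\le0$ for all $X\subseteq VH$.*

Counting the edges at $X$ gives, on $Q$,

$$f_H=\sum_{v\in X}x(\delta(v)-EH)+x(\gamma(X)\cap EH)+\sum_{K\in\mathcal K}f_K+\lfloor\operatorname{def}_H(X)/2\rfloor. \tag{3.2}$$

If $X$ is a barrier and $f_H$ vanishes somewhere, the last term is zero.

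A *core* is a set $W$ such that $|W|\ge2$ and $G[W]$ is connected and has no nonempty barrier. Cores are the $b$-critical and $b$-bicritical sets of [2, Lemma 3].

**Lemma 1.**

(a) *If $W$ is a core, then $G[W]$ has a circuit of odd length.*

(b) *An odd set $W$, with $|W|\ge2$ and $G[W]$ connected, is a core if and only if $G[W]$ has a perfect $(b-v)$-matching for every $v\in W$.*

(c) *An even core $W$ has no unit node, and $G[W]$ has a perfect $(b-a-v)$-matching for all $a,v\in W$, equal or not.*

(d) *If $f_S$ vanishes somewhere, then it is a sum of terms $x_j$ and of terms $f_W$ for disjoint cores $W\subseteq S$.*

*Proof.* In a bipartite graph, a colour class of least $b$-weight is a barrier. This gives (a). A unit node of an even set is a barrier, by parity. Lowering $b$ by one at a node changes each deficiency by one, so Theorem 3 gives (b) and the rest of (c).

For (d), apply (3.2) to a maximal barrier $X$ of $G[S]$. If some $K\in\mathcal K$ had a nonempty barrier $Y$, then $\operatorname{def}_K(Y)\ge\varepsilon(VK)$, and $X\cup Y$ would be a barrier of $G[S]$. □

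Suppose $H$ has a perfect $b$-matching and $a\in VH$. Let

$$D_H(a)=\{v\in VH: H\text{ has a perfect }(b-a-v)\text{-matching}\},$$

and let $X_H(a)$ be the set of nodes outside $D_H(a)$ that are adjacent to it in $H$.

**Lemma 2.** *Write $D=D_H(a)$ and $X=X_H(a)$. Then $a$ has a neighbour in $D$, and $X$ is a barrier of $H$. Each component of $H[D]$ with an edge has a perfect $(b-a-v)$-matching for each of its nodes $v$. Each component of $H-D-X$ has a perfect $b$-matching.*

*Proof.* Lowering a perfect $b$-matching on an edge at $a$ gives a neighbour in $D$. Replace each node $v$ by $(b-a)_v$ nonadjacent copies. Maximum matchings of the new graph miss exactly one node, and the nodes that can be missed are the copies of $D$.

By the Gallai–Edmonds theorem [11], these copies induce $(b-a)(X)+1$ components, all factor-critical, and the copies of $VH-D-X$ induce a graph with a perfect matching. An isolated node $v$ of $H[D]$ accounts for $b_v$ components, and every other component of $H[D]$ accounts for one. The node $a$ lies in $X$ or in a component of the second kind. In both cases $\operatorname{def}_H(X)\ge0$. □

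Call $H$ *undivided* if it is connected, has a perfect $b$-matching, and satisfies one of the following for each node $a$:

- $D_H(a)$ is stable in $H$; or
- $VH-D_H(a)$ is stable in $H$, exactly one component $K$ of $H[D_H(a)]$ has an edge, and $K$ has no unit cutnode.

In the second case (3.2) becomes

$$f_H=\sum_{v\in X_H(a)}x(\delta(v)-EH)+f_K. \tag{3.3}$$

Call $H$ *covered* if it is connected, has a perfect $b$-matching, and each of its edges is used by one. Hall's theorem gives the following standard fact, in which $N(Y)$ is the set of neighbours of $Y$.

(3.4) *A connected bipartite graph with a perfect $b$-matching is covered if and only if $b(N(Y))>b(Y)$ for every nonempty proper subset $Y$ of a colour class. It then has a perfect $(b-t-t')$-matching for all $t,t'$ in different classes.*

Finally, call $(G,b)$ *reduced* if $x_j\ne0$ for every edge $j$, and $f_S\ne0$ whenever $2\le|S|\le|V|-2$. Then $G$ is connected. By Theorem 2, the degree equations define the affine hull of $Q$.

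## 4. TDI systems and perfect $b$-matchings

Throughout this section $(G,b)$ is reduced. A slack $f$ is *closed* if, for every edge $j$, either $x_j=f$ or some perfect $b$-matching $x$ has $x_j>f(x)$. Define three families.

- $\mathscr E$ is the set of edges $e$ such that $x_e$ is closed and $G-j$ is undivided for every edge $j$ with $x_j=x_e$.
- $\mathscr B$ is the family of sets $U$, $\emptyset\ne U\ne V$, such that $G[U]$ is covered, both $G[U]$ and $G[V-U]$ are undivided, and $f_U$ is closed and differs from every $x_j$.
- $\mathscr O$ is the family of odd cores $U$ for which there is a disjoint odd core $U'$ such that neither $G[U]$ nor $G[U']$ has a unit cutnode, and shrinking $U$ and $U'$ gives a covered bipartite graph.

The corresponding inequalities are

$$x_e\ge0\quad\text{for } e\in\mathscr E, \tag{4.1}$$

$$x(\gamma(U))\le\lfloor b(U)/2\rfloor\quad\text{for } U\in\mathscr B\cup\mathscr O. \tag{4.2}$$

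They are first shown to be sufficient and then to be necessary.

**Lemma 3.** *Let $H$ be a connected subgraph with a perfect $b$-matching. If $f_H$ is essential, then $H$ is undivided. Also, if $U$ is an odd core and $f_U$ is essential, then $G[U]$ has no unit cutnode.*

*Proof.* Let $K$ be a component of $H[D_H(a)]$ with an edge, and put $X=X_H(a)$. Suppose there is a second such component, or $VH-D_H(a)$ is not stable. By Lemma 2, either $H[X]$ or another component of $H-X$ has an edge. Since $G$ is reduced, (3.2) then has two nonzero terms, a contradiction.

Suppose $w$ is a unit cutnode of $K$. Write $VK=A\cup B$, where $A\cap B=\{w\}$, the sets $A-w$ and $B-w$ are nonempty, and no edge of $K$ joins them. A perfect $(b-a-w)$-matching of $K$ splits into perfect $(b-a)$-matchings on these two sets. As $b-a$ is positive on $K$, each set has at least two nodes. One of them avoids $a$ and is even. Hence $f_A+f_B\le f_K\le f_H$, with $f_A$ and $f_B$ nonzero, again a contradiction.

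The same argument, with Lemma 1(b), proves the last assertion. □

**Theorem 4.** *If $(G,b)$ is reduced, every essential slack of $Q$ is the slack of an inequality in (4.1) or (4.2). Thus (2.1), (4.1) and (4.2) form a TDI defining system for $Q$.*

*Proof.* Let $f$ be essential. Then $f$ is closed, and by (3.1) it is some $x_e$ or some $f_S$.

*Case 1: $f=x_e$.* Let $x_j=f$. Then $G-j$ has a perfect $b$-matching. If $\delta(S)=\{j\}$ for some $S$, then $S$ is even and $f=2f_S$, which is impossible. So $G-j$ is connected, and it is undivided by Lemma 3. Hence $e\in\mathscr E$.

*Case 2: Case 1 fails, and $f=f_U$ for an even set $U$.* Choose $U$ minimal. Both $G[U]$ and $G[V-U]$ have perfect $b$-matchings. They are connected by (3.2) with $X=\emptyset$, and undivided by Lemma 3.

Suppose an edge $av$ of $H=G[U]$ is used by no perfect $b$-matching of $H$. Then $v\notin D_H(a)$. Put $X=X_H(a)$. This set is stable, by (3.2) and the failure of Case 1. If $a\in D_H(a)$, then $v\in X$, and the component of $H-X$ containing $a$ is even and has an edge. If $a\in X$, then $v$ lies in a component of $H-X$ with a perfect $b$-matching. Either way, (3.2) contains a nonzero term $f_S$ with $S$ even and $S\subsetneq U$. Then $f=f_S$, contrary to the choice of $U$. Hence $U\in\mathscr B$.

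*Case 3: Cases 1 and 2 fail.* By Lemma 1(d), $f=f_U$ for an odd core $U$. Apply (3.2) to a maximal barrier $X$ of $G[V-U]$. Every core disjoint from $U$ has a nonzero slack. So $\mathcal K$ consists of one odd core $U'$, with $f=f_{U'}$, and $X$ is stable and has no neighbour in $U$. By Lemma 3, neither core has a unit cutnode.

Shrink $U$ and $U'$ to nodes $t$ and $t'$. The resulting graph is connected and bipartite, with classes $X+t$ and $I+t'$, and it has a perfect $b$-matching. Suppose it is not covered. Then (3.4) gives a set $Y$ with $b(N(Y))=b(Y)$. The nodes $Y\cup N(Y)$ correspond to an even set $S$ in $G$, with $\emptyset\ne S\ne V$. For $x\in Q$, the degrees of $t$ and $t'$ are $1+2f(x)$. Subtracting the degrees in $Y$ from those in $N(Y)$ shows that $x(\delta(S))$ is one of the functions $0$, $2f$, $-2f$. It is nonnegative and nonzero, so $f=f_S$ and Case 2 holds. This contradiction shows that $U\in\mathscr O$. □

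The proof of minimality needs three more lemmas. A *representation* of a slack is an expression of it as a sum of nonzero terms $x_j$ and $f_S$, with repetitions allowed. Sets $A,B$ *cross* if $A\cap B$, $A-B$, $B-A$ and $V-(A\cup B)$ are all nonempty. A representation is *cross-free* if no two of its sets cross.

**Lemma 4.** *Let $f$ be a nonzero slack that vanishes somewhere and is not essential. Then at least one of the following holds.*

(I) *$f$ has a cross-free representation with at least two terms.*

(II) *$f=f_A+f_B$, where $A$ and $B$ are odd cores whose intersection is a unit node $w$.*

*In case (II), $f_A$ and $f_B$ are nonzero, $A\cup B$ is an odd core, and*

$$f_A+f_B=f_{A\cup B}+x(A-w,B-w). \tag{4.3}$$

*Proof.* The last assertions follow from Lemma 1(a),(b) and a count of edges.

By (3.1), $f$ has a representation with at least two terms. Choose one that minimizes $\sum|S|\,|V-S|$, and suppose that two of its sets $A,B$ cross. If both are odd, complement $B$ if necessary to make $A\cap B$ odd. Then

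$$f_A+f_B=f_{A\cap B}+f_{A\cup B}+x(A-B,B-A)+\kappa,$$

where $2\kappa=\varepsilon(A\cap B)+\varepsilon(A\cup B)-\varepsilon(A)-\varepsilon(B)\ge0$. Since $f$ vanishes somewhere, $\kappa=0$.

This substitution lowers $\sum|S|\,|V-S|$, so it leaves only one nonzero term. Therefore $f=f_A+f_B$, and one of $f_{A\cap B}$, $f_{A\cup B}$ is zero. After complementing both sets if necessary, $f_{A\cap B}=0$. As $G$ is reduced, $A\cap B$ is a unit node $w$.

Expand $f_A$ and $f_B$ by Lemma 1(d). If the resulting cores are disjoint, (I) holds. Otherwise exactly two of them meet, in $w$, and they are odd by Lemma 1(c). If there is no other nonzero term, (II) holds. If there is one, merging the two cores by (4.3) gives (I). □

Let $f$ be $x_e$ or $f_U$, and suppose $f$ vanishes somewhere. Write $2f=cx-\eta$, where $cx=2x_e$ and $\eta=0$ in the first case, and $cx=x(\delta(U))$ and $\eta=\varepsilon(U)$ in the second. Let $G_0$ be $G-e$ or $G-\delta(U)$ accordingly. Let $F$ be the set of perfect $b$-matchings at which $f=0$.

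Consider a representation $f=sx+\sum_{S\in\mathscr S}f_S$. All its terms vanish on $F$. Let $d(p,q)$ count the members of $\mathscr S$ that contain exactly one of $p,q$, and let $d_0(p,q)$ count the even ones among them. Since the degree equations define the affine hull of $Q$, there are real numbers $r_v$ such that, for all real $x$,

$$cx-\eta=2sx+\sum_{S\in\mathscr S}\bigl(x(\delta(S))-\varepsilon(S)\bigr)+\sum_v r_v\bigl(b_v-x(\delta(v))\bigr).$$

Comparing coefficients gives

$$r_p+r_q=d(p,q)+2s_j-c_j\quad\text{for every edge } j=pq. \tag{4.4}$$

Now substitute a perfect $(b-a-v)$-matching $x$ of $G_0$. By parity, $x(\delta(S))-\varepsilon(S)\ge0$ if $S$ does not separate $a$ from $v$. If it does, this quantity is at least $-1$ for odd $S$ and at least $1$ for even $S$. Thus, whenever such a matching exists,

$$r_a+r_v+\eta\le d(a,v)-2d_0(a,v). \tag{4.5}$$

A *leaf* of a representation is a core $W\in\mathscr S$ with $d(p,q)=0$ for all $p,q\in W$. For a leaf, the notation $d(W,v)$ is unambiguous.

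**Lemma 5.** *Let $f=x_e$ with $e\in\mathscr E$, or $f=f_U$ with $U\in\mathscr B$. Let $W$ be a leaf of a representation with $s=0$. If $G[W]\subseteq G_0$, then $f_W=f$ and $G[W]$ has no unit cutnode.*

*Proof.* Let $H$ be the component of $G_0$ containing $W$. Then $H$ is undivided and $f_H=f$. As $G[W]$ is connected and not bipartite, (4.4) gives $r=0$ on $W$. Hence $r_v=d(W,v)$ for every node $v\notin W$ adjacent to $W$ in $H$.

Suppose $W$ is even, and take $a\in W$. Then $W\subseteq D_H(a)$, by Lemma 1(c) applied to a member of $F$. A neighbour $v$ as above has $r_a+r_v=d(a,v)$ and $d_0(a,v)\ge1$. By (4.5), $v\notin D_H(a)$.

Suppose $W$ is odd. A member of $F$ uses exactly one edge of $\delta(W)$; let $a$ be the end of this edge outside $W$. Then $W\subseteq D_H(a)$ by Lemma 1(b). For a neighbour $v$ as above,

$$r_a+r_v-d(a,v)=d(W,a)+d(W,v)-d(a,v)\ge2,$$

because $W$ contributes 2 and no member of $\mathscr S$ contributes negatively. Again $v\notin D_H(a)$.

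In both cases $G[W]$ is a component of $H[D_H(a)]$. So it has no unit cutnode, and (3.3) holds with $K=G[W]$. An edge term in (3.3) would equal $f$, since $f$ is closed, and would force $f_W=0$. Therefore $f_W=f$. □

**Lemma 6.** *Let $f=f_U$ with $U\in\mathscr B$, and let $W$ be a leaf of a representation with $s=0$. If $\gamma(W)$ meets $\delta(U)$, then $U\subseteq W$, and every odd circuit of $G[W]$ contains an edge of $G[U]$.*

*Proof.* Let $v$ be an end of an edge $j\in\delta(U)$, and let $H$ be the component of $G_0$ containing $v$. If $v\in X_H(v)$, then (3.2) gives $x_j\le f$, which the definition of $\mathscr B$ excludes. So $v\in D_H(v)$, and (4.5) gives $r_v\le0$.

On an edge $pq$ of $G[W]$, the sum $r_p+r_q$ is $-1$ if the edge is in $\delta(U)$, and 0 otherwise. An odd circuit of $G[W]$ has an even number of edges in $\delta(U)$. So $r$ is integral on that circuit, and hence on $W$. Every edge of $\gamma(W)\cap\delta(U)$ therefore has the values $0$ and $-1$ at its ends.

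Each component of $G_0[W]$ contains such an end. So either $r=0$ on the component, or the component is bipartite, with $r=-1$ on one class $Y$ and $r=1$ on the other class $Z$. Here $Z$ may be empty. At least one component $C=Y\cup Z$ is of the second kind.

No edge of $\delta(U)$ meets $Z$, so the nodes of $Z$ are isolated in $G[W]-Y$. Since $Y$ is not a barrier of $G[W]$, it follows that $b(Y)>b(Z)$. Thus every $x\in F$ uses an edge of $\delta(W)$ at $Y$. But $x(\delta(W))\le1$ on $F$. Hence $C$ is unique, $b(Y)=b(Z)+1$, and all edges of $\delta(W)$ used on $F$ meet $Y$.

Every edge of $G[U]$ is used on $F$. Suppose $C\subseteq U$. Then all edges at $Z$ go to $Y$, so $x(\delta(C))=1$ throughout $Q$. An edge $j\in\delta(U)$ at $Y$ now has $x_j\le1$ and vanishes on $F$. This gives $x_j\le f$, a contradiction.

So $C\subseteq V-U$. No edge of the connected graph $G[U]$ leaves $W$, whence $U\subseteq W$. Every edge of $\gamma(W)\cap\delta(U)$ has an end in $Y$, whence $W=U\cup C$. Each edge of $G[W]$ outside $G[U]$ then has exactly one end in $Y$, so these edges contain no odd circuit. □

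**Theorem 5.** *If $(G,b)$ is reduced, every inequality in (4.1) and (4.2) has an essential slack. Thus (2.1), (4.1) and (4.2) form a minimal TDI defining system for $Q$ when one inequality of (4.1), (4.2) is kept for each distinct slack.*

*Proof.* First let $f=x_e$ with $e\in\mathscr E$, or $f=f_U$ with $U\in\mathscr B$. Then $f$ is nonzero and vanishes somewhere, so it suffices to exclude both outcomes of Lemma 4.

*Outcome (I) for $\mathscr E$ and $\mathscr B$.* Since $f$ is closed, a representation with at least two terms has no edge term. Call $S$ and $V-S$ the *shores* of a term $f_S$, and choose a minimal shore $S_1$. As the representation is cross-free, every other term has a shore disjoint from $S_1$. Choose a minimal such shore $S_2$. Neither $S_i$ properly contains a shore, so $d$ vanishes within each of them.

Expanding these two terms by Lemma 1(d) gives a representation with two disjoint leaves. One of them induces a subgraph of $G_0$. This is clear when $G_0=G-e$, and otherwise follows from Lemma 6. By Lemma 5 its term equals $f$, a contradiction.

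*Outcome (II) for $\mathscr B$.* No edge has $x_j\le f$. So by (4.3), no edge joins $A-w$ to $B-w$, and $f=f_W$ for $W=A\cup B$. The set $W$ is a leaf of this one-term representation and has a unit cutnode. By Lemmas 5 and 6, $U\subseteq W$ and both $G[A]$ and $G[B]$ contain an edge of $G[U]$.

Hence $w$ is a cutnode of $G[U]$. One of the nonempty sets $(U\cap A)-w$ and $(U\cap B)-w$ is even. By parity, no perfect $b$-matching of $G[U]$ uses an edge from $w$ to that set. This is impossible, since $G[U]$ is covered.

*Outcome (II) for $\mathscr E$.* Put $W=A\cup B$. Suppose an edge $j$ joins $A-w$ to $B-w$. By (4.3) and closedness, $x_j=f$, there is no other such edge, and $f_W=0$. So $V-W$ is a unit node $a$. Then $D_{G-j}(a)=W$, and $w$ is a cutnode of $(G-j)[W]$. This is impossible, since $G-j$ is undivided.

Thus no such edge exists, and $f=f_W$. Each $x\in F$ uses exactly one edge of $\delta(W)$; call its end in $W$ the *base* of $x$.

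It may be assumed that $e\notin\gamma(A)$ and that some $x\in F$ has its base in $A$. To see this, first name the cores so that $e\notin\gamma(A)$. If every base is in $B-w$, then by parity an edge $j$ from $w$ to the even set $A-w$ is unused on $F$. As $x_j\le1$, it follows that $x_j\le f$, and so $x_j=f$. Now replace $e$ by $j$, which is also in $\mathscr E$, and interchange $A$ and $B$.

Take such an $x$, and let $a$ be the outer end of the edge it uses in $\delta(W)$. By parity, $x$ uses no edge leaving $B-w$. So $A\subseteq D_{G_0}(a)$ by Lemma 1(b).

Apply (4.4) to the representation $f=f_W$. It gives $r=0$ on $A$, and $r_v=1$ for every $v\notin W$ adjacent to $A$ in $G_0$, including $v=a$. Since $d(a,v)=0$, (4.5) shows that no such $v$ is in $D_{G_0}(a)$. The component of $G_0[D_{G_0}(a)]$ containing $A$ can therefore extend beyond $A$ only through $w$. It has no unit cutnode, so it is $G[A]$. As in Lemma 5, (3.3) gives $f=f_A$, contrary to $f_B\ne0$.

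*The family $\mathscr O$.* Let $f=f_U$ with $U\in\mathscr O$, and let $G^*$ be the covered bipartite graph obtained by shrinking $U,U'$ to $t,t'$. Then $f\ne0$. By Lemma 1(b), perfect $b$-matchings of $G^*$ extend to members of $F$. So $F$ is nonempty, and every edge of $G^*$ is used on $F$. If $t$ and $t'$ were in the same colour class, comparing the degree sums of the classes would give $f_U+f_{U'}=0$. So they are in different classes. The main point is the following.

(4.6) *Every cross-free representation of $f$ has a set $S$ separating $U$ from $U'$, and $f_S=f$.*

By (4.4), $d(p,q)\le r_p+r_q$ for each edge $pq$ of $G[U]$ or $G[U']$. By (3.4) and Lemma 1(b), $G_0$ has a perfect $(b-p-p')$-matching for all $p\in U$ and $p'\in U'$. So $r_p+r_{p'}<d(p,p')$ by (4.5).

Add $L$ copies of every singleton to $\mathscr S$, and add $L$ to every $r_v$. Both sets of inequalities are preserved, and $r>0$ for large $L$. A cross-free family is represented by a tree $T$ and a map from $V$ to its nodes, so that the edges of $T$ induce the bipartitions of the family [5]. Regard $T$ as a metric space with edges of length one. Then $d$ is the distance between images.

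Place a closed ball of radius $r_v$ at the image of each $v$. Since $G[U]$ is connected, the balls of $U$ have connected union. The same holds for $U'$, and the two unions are disjoint. An interior point of some edge of $T$ therefore separates them. The corresponding set $S$ separates $U$ from $U'$, and so is not an added singleton.

Assume $U\subseteq S$. The cut $\delta(S)$ is a nonempty cut of $G^*$, all of its edges are used on $F$, and $f_S$ vanishes on $F$. So $S$ is odd and $x(\delta(S))=1$ on $F$. Split $\delta(S)$ into $J^+$ and $J^-$ according to whether the end in $S$ is in the colour class of $t$. The degree equations show that $x(J^+)-x(J^-)-2f$ is constant on $Q$. Evaluating on $F$ shows that one of $J^+,J^-$ is empty. Hence $f_S=\pm f$, and the sign is positive. This proves (4.6).

Statement (4.6) excludes outcome (I). In outcome (II), apply it to the right-hand side of (4.3). Then no edge joins $A-w$ to $B-w$, and $A\cup B$ contains one of the two cores, say $U$, and avoids the other. Since $G^*$ is bipartite, odd circuits of $G[A]$ and $G[B]$ must contain edges of $G[U]$. So $w$ is a unit cutnode of $G[U]$, a contradiction. □

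## 5. TDI systems and Edmonds–Johnson polyhedra

The general case follows from two reductions.

**Lemma 7.** *Let $P$ be a nonempty Edmonds–Johnson polyhedron with finite bounds. One can construct in polynomial time a pair $(G,b)$ and an affine bijection $P\to Q(G,b)$ that has integral coefficients in both directions.*

*Proof.* Introduce variables $z=Mx$, with bounds $l'$ and $u'$. Add an equation saying that the variables whose columns now have norm 1 sum to $2y$, where $y$ is a new variable with redundant finite bounds. Summing all the equations shows that $y$ is an integral linear function of $x$. Every column now has norm 0 or 2. Take the equations as nodes.

For a variable $\xi$ with bounds $\lambda\le\xi\le\lambda'$, put $\xi^+=\xi-\lambda$ and $\xi^-=\lambda'-\xi$. A column of norm 2 gives two signed occurrences of $\xi$, possibly in the same equation. Join their nodes by a path whose edges carry $\xi^+$ and $\xi^-$ alternately, and whose end edges have the signs of the occurrences. Use two edges if the signs differ and three if they agree. For a zero column, use two new nodes joined by edges carrying $\xi^+$ and $\xi^-$.

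Give each new node the value $b=\lambda'-\lambda$. The original equations become degree equations. Finally, delete the nodes with $b=0$. □

This bijection preserves faces and slacks. So let $R$ be a nonempty face of $Q(G,b)$, and delete the edges that vanish on $R$.

Suppose $f_S$ vanishes on $R$ for some $S$ with $2\le|S|\le|V|-2$. If $S$ is odd, form $G_1$ by shrinking $V-S$ and $G_2$ by shrinking $S$. If $S$ is even, then $\delta(S)=\emptyset$; put $G_1=G[S]$ and $G_2=G[V-S]$. Let $R_i$ be the projection of $R$ onto the edges of $G_i$.

If two integral points of $R$ agree on $\delta(S)$, exchanging their parts on $\gamma(S)$ gives two perfect $b$-matchings with the same sum. Since $R$ is a face, both lie in $R$. Call this the *exchange property*.

It follows that $R_1$ is a face of $Q(G_1,b)$. Indeed, for each $j\in\delta(S)$ fix an integral point $z^j\in R$ using $j$. Extend each $y\in Q(G_1,b)$ to $\gamma(V-S)$ by $\sum_j y_jz^j$, or by one fixed integral point of $R$ if $S$ is even. Then $R_1$ is the preimage of $R$ under this affine map into $Q(G,b)$. The same argument applies to $R_2$.

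Repeat the operation on $R_1$ and $R_2$ as long as possible. The final graphs are the *pieces* of $R$. By Theorem 2, each final face is the whole perfect $b$-matching polytope of its piece, and each piece is reduced. Edges of pieces are edges of $G$, so slacks of pieces are slacks of $R$.

**Theorem 6.** *Let $R$ be a nonempty face of an Edmonds–Johnson polyhedron.*

(a) *Suppose the bounds are finite. List the inequalities (4.1) and (4.2) of all pieces of $R$. Discard each one whose slack equals $x_j$ for an edge $j$ that lies in some piece but not in the set $\mathscr E$ of that piece. Of the rest, keep one for each distinct slack. Together with (2.1) for $R$, these form a minimal TDI defining system for $R$.*

(b) *If some bounds are infinite, replace them by finite bounds of sufficiently large absolute value and apply (a) to the corresponding face. The resulting inequalities that are valid for $R$ form a minimal TDI defining system for $R$.*

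*Proof.* (a) By Theorem 1, it must be shown that the slacks kept are exactly the essential ones. If $R$ has one piece, this follows from Theorems 4 and 5; recall from Case 1 of Theorem 4 that $j\in\mathscr E$ whenever $x_j$ is essential. Otherwise use induction, with $S,R_1,R_2$ as above.

Every slack $f=\beta-cx$ of $R$ is a sum $f_1+f_2$, with $f_i$ a slack of $R_i$. To see this, let $c'$ be the part of $c$ on $\gamma(V-S)$. For $j\in\delta(S)$, let $m_j$ be the maximum of $c'x$ over the integral points of $R$ using $j$. Put

$$f_2=\sum_{j\in\delta(S)}m_jx_j-c'x.$$

If $S$ is even, replace the sum by the maximum of $c'x$ over $R$. Then $f_2\ge0$, and $f_1=f-f_2\ge0$ by the exchange property.

So an essential slack of $R$ is a slack of some piece. It is essential in every piece of which it is a slack, and is therefore kept.

Conversely, let $f$ be kept. By induction it is essential for, say, $R_1$. If $f=x_j$ with $j\in\delta(S)$, it is also essential for $R_2$. Suppose $f=g+h$ with nonzero slacks $g,h$ of $R$, and split $g$ and $h$ as above. Then

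$$g_2+h_2=f-g_1-h_1$$

is nonzero, since $f$ is essential for $R_1$. By the exchange property, this function depends only on the values on $\delta(S)$. It vanishes somewhere, so $S$ is odd and the function is a nonnegative integral combination of the $x_j$, $j\in\delta(S)$. Since $f$ is essential for $R_1$, it follows that $f=x_j$ for some $j\in\delta(S)$ and that $g_1=h_1=0$. Then $f=g_2+h_2$ is not essential for $R_2$, a contradiction.

(b) Choose an integral point in each minimal face of $R$. The tangent cone at each chosen point is generated by the directions to finitely many integral points of $R$. So for large bounds, the truncated face $R'$ contains the chosen points, has the same tangent cones there, and has the same affine hull as $R$.

An essential slack of $R$ vanishes at a chosen point. Every slack of $R'$ vanishing there extends to a slack of $R$. Hence each essential slack of $R$ is essential for $R'$. Conversely, a slack of $R$ that is essential for $R'$ is clearly essential for $R$. □

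The system may have exponentially many inequalities, but membership in it can be tested efficiently.

**Theorem 7.** *Suppose that (1.1) is feasible and has finite bounds, and that a face $R$ is specified as the set of maximizers of an integral objective. One can decide in polynomial time whether a given integral inequality has an essential slack on $R$.*

*Proof.* Linear functions can be optimized over perfect $b$-matchings in polynomial time [15, Chapter 31], and hence over $R$. So one can compare slacks, and check that the given function $f$ is a nonzero slack that vanishes somewhere. One can also check the definitions of $\mathscr E$, $\mathscr B$ and $\mathscr O$ for a given edge, set or pair of sets.

Find a relative interior point $x^*$ of $R$ [10]. A slack vanishes on $R$ exactly when it vanishes at $x^*$. Even sets for the decomposition are found from components. Odd sets are found by prescribing two nodes on each side and minimizing $x^*(\delta(S))$ subject to the parity of $b(S)$, which takes polynomial time [10, §10.4]. There are at most $|V|$ pieces.

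At each step, split $f=f_1+f_2$ as in Theorem 6, and reject if both parts are nonzero. This leaves a slack of one piece. The discarding rule is checked edge by edge, so it remains to find polynomially many candidates for a set $U$ with $f=f_U$ in that piece.

If $U\in\mathscr B$, then $U$ is a component of the graph of edges used on $F$.

For $U\in\mathscr O$, use optimal values of perturbed problems as node potentials, an idea found for example in Gabow [8]. Write $f=cx-\beta$. Let $\mu_a(v)$ be the minimum of $cx$ over perfect $(b-a-v)$-matchings, or $+\infty$ if there are none. For an edge $j=pq$, put

$$\zeta_a(j)=c_j+\mu_a(p)+\mu_a(q).$$

Adding a combination of degree equations to $c$ changes $\zeta_a$ only by a constant. So in the analysis one may take $cx=x(\delta(U))/2$. Let $a$ be the outer end of an edge of $\delta(U)$ used on $F$. Then $\mu_a=0$ on $U$, and $\mu_a\ge1/2$ elsewhere by parity. Thus $\gamma(U)$ is exactly the set of edges minimizing $\zeta_a$. The same argument applies to $U'$, since $f_{U'}=f$. Trying every node $a$ gives a list of at most $|V|$ sets that contains both cores. □

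For $b$-matchings and capacitated $b$-matchings, Theorem 1 shows that the system of Theorem 6 is the one found in [2], [13] and [3].

In the special case of perfect 1-matchings, $\mathscr B$ is empty, because $x_j\le f_U$ for every even $U$ and $j\in\delta(U)$. Even so, in contrast with the theorem of Cunningham and Marsh, inequalities that do not define facets may be needed. The perfect matching polytope of the Petersen graph is a simplex with six vertices, and each $x_e$ is the sum of two barycentric coordinates. These coordinates are the only possible proper summands of $x_e$, and they are not slacks. Indeed, the all-ones vector minus twice a perfect matching is an integral point of the affine hull at which no barycentric coordinate is an integer. So all fifteen nonnegativity constraints have essential slacks, although none defines a facet.
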